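# Polylogarithmic-Size Uncertainty Sets for Ambiguous Chance Constrained Programs Centered at Product Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximating an ambiguous chance constraint by sampling its central distribution can require an enormous number $M$ of constraints. For a relative entropy ball of radius $r$ and risk level $\epsilon$, the standard sample size exceeds $e^{r/\epsilon}$. We show how to compress the sample when the central distribution has independent coordinates, the decision set is compact and convex, and the constraint is convex in the decision and in the uncertainty. The marginals are arbitrary. For fixed $\eta>0$ and fixed confidence, we construct a random uncertainty set whose expected description size is polynomial in the dimensions and in $\log M$. With that confidence, the robust solution over this set satisfies all $M$ sampled constraints, and costs no more than the sampled solution with the samples dilated by $1+\eta$. For constraints of longest-path type, including joint linear constraints and project networks, the robust program is an explicit convex program of polynomial size. A second construction needs no dilation. For relative entropy balls and sufficiently small $\epsilon$, its value lies, with high probability, between the true optimal values at risk levels $\epsilon$ and $\epsilon/(1+\eta)$.**

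***Index Terms*—Chance constraints, distributional ambiguity, scenario approach, rare events, robust optimization.**

## I. Introduction

Let $x\in\mathcal X\subseteq\mathbb R^n$ be a decision subject to a convex constraint $f(x,\delta)\le0$, where $\delta\in\mathbb R^m$ is random. When the law of $\delta$ is only known to lie in a ball $\mathcal P$ of radius $r$ about a central distribution $\mathbb P_0$, one is led to the *ambiguous chance constrained program* (ACCP) [1], [2]

$$
\begin{aligned}
\text{minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal X,\qquad \sup_{\mathbb P\in\mathcal P}\mathbb P\{f(x,\delta)>0\}\le\epsilon .
\end{aligned}\tag{1}
$$

This program is generally nonconvex. Its random convex approximations choose a random set $W\subseteq\mathbb R^m$ and solve

$$
\begin{aligned}
\text{minimize}\quad & c^\top x\\
\text{subject to}\quad & x\in\mathcal X,\qquad f(x,z)\le0\quad\forall z\in W .
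\end{aligned}\tag{2}
$$

In a *sampled convex program* (SCP), $W$ consists of $M$ independent samples from $\mathbb P_0$ [3], [4]. In the *robust sampled convex program* (RSCP) of Erdoğan and Iyengar [2], it consists of balls around the samples. We use the term RSCP for other implicitly described random sets as well.

Tseng, Bitar, and Tang [1] showed that, for several distance functions, the SCP solution is feasible for (1) with high probability once $M$ is of order $n/\nu$. Here $\nu$ is a *perturbed risk level* determined by $\epsilon$ and $\mathcal P$. Their guarantee needs no tail assumption, but $\nu$ can be far smaller than $\epsilon$ [5]–[7]. For a relative entropy ball with $r=0.1$ and $\epsilon=10^{-3}$, it is below $10^{-46}$.

Existing ways of reducing the dependence on $1/\nu$ rely on particular tail behavior [8]–[11]. We ask whether the guarantees of the SCP, on both feasibility and cost, can be obtained from a set $W$ whose description is polynomial in $\log(1/\nu)$, without any tail assumption.

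### A. Contribution and Organization

Section II answers this question affirmatively for product distributions and constraints that are also convex in $\delta$, at the price of an arbitrarily small fixed dilation (Theorem 1). The set $W$ is the set of paths in a small random layered graph, and does not depend on $f$, $c$ or $\mathcal X$. The proof combines a splicing argument, adapted from work of Hoza and Zuckerman in derandomization [14], with a new dilation inequality for arbitrary product measures (Lemma 1).

Section III removes the dilation in exchange for a small loss in the exponent of $\nu$. For relative entropy balls and small $\epsilon$, this yields an approximation scheme for (1) itself. We also prove a lower bound on the width of the layered graphs used in that construction. Section IV lists open questions, and the longer proofs are in the Appendix.

These are complexity results: the degrees of the polynomials are large, and we make no claim of practical speed. Moreover, a small description of $W$ does not make (2) tractable for every $f$. Proposition 1 gives a broad class for which it does.

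### B. Notation

We write $[m]=\{1,\dots,m\}$. Subscripts index coordinates, and superscripts index samples. The symbol $\Pr$ refers to all the randomness in a construction.

The *safe set* of $x$ is $K_x:=\{z:f(x,z)\le0\}$, and its *nominal risk* is $V(x):=\mathbb P_0\{\delta\notin K_x\}$. We denote the value of (2) by $J(W)$, with $J(W)=\infty$ if it is infeasible. Otherwise, $\hat x(W)$ is its lexicographically smallest optimal solution.

## II. Robust Sampled Convex Programs over Trellises

### A. Ambiguity Set and Assumptions

Call $\nu\in(0,1)$ *admissible* if every $x\in\mathcal X$ with $V(x)\le\nu$ is feasible for (1). Every positive number below the perturbed risk level is admissible. Bounds on that level for the total variation, Hellinger, relative entropy and $\chi^2$ distances are given in [1]. Without ambiguity, one can take $\nu=\epsilon$.

**Assumption 1.** The set $\mathcal X$ is compact and convex. The function $f:\mathcal X\times\mathbb R^m\to\mathbb R$ is Borel, and is closed and convex in $x$. The distribution $\mathbb P_0$ is a product measure.

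**Assumption 2.** For each $x\in\mathcal X$, the set $K_x$ is closed and convex.

Assumption 2 holds if $f$ is convex in $\delta$. It is preserved by affine substitutions, so affine images of independent variables, including all Gaussian vectors, are covered. Distributions in $\mathcal P$ other than $\mathbb P_0$ need not be product measures.

We represent $\delta\sim\mathbb P_0$ as $T(U)=(T_1(U_1),\dots,T_m(U_m))$, where $U$ is uniform on $(0,1)^m$ and the $T_i$ are the marginal quantile functions.

A point $a$ is a *centerpoint* of $\mathbb P_0$ if every closed halfspace containing $a$ has probability at least $1/(m+1)$. Every distribution has a centerpoint [18], and a center of symmetry is one.

### B. Trellises

A *trellis* is a directed graph with nodes arranged in layers $0,\dots,m$. Every edge goes from one layer to the next and carries a real label, and at most two edges join any pair of nodes. We identify a trellis with the set of vectors in $\mathbb R^m$ read along its complete paths, from layer $0$ to layer $m$. Nodes on no complete path are discarded.

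The *width* of a trellis is the size of its largest layer. A point is a trellis of width one, and the width of a union is at most the sum of the widths. A trellis of width $S$ has at most $2mS^2$ edges, but may contain exponentially many points. Its convex hull is a linear image of a network flow polytope.

We say that $f$ is of *longest-path type* if, for some graph $\Gamma$ with layers $0,\dots,m$,

$$
f(x,\delta)=\max_{(e_1,\dots,e_m)}\ \sum_{i=1}^m\phi_{e_i}(x,\delta_i).\tag{3}
$$

The maximum is over complete paths of $\Gamma$, and each $\phi_e$ is convex in each of its two arguments.

Disjoint paths give joint separable constraints, including joint linear ones. Max-plus linear systems also have this form, as does the completion time of any project network. For the latter, order the activities topologically, put one node for each project event in each intermediate layer, and let step $i$ either traverse or skip activity $i$. In these two cases, (3) can represent exponentially many inequalities.

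**Proposition 1.** *If $f$ has the form (3) and $W$ is a trellis of width $S$, then (2) is equivalent to a convex program with $O(S^2|\Gamma|)$ additional variables and constraints, where $|\Gamma|$ counts edges. These constraints are linear if the $\phi_e$ are affine in $x$.*

*Proof.* Introduce a variable $y(v,g)$ for each pair of nodes of $W$ and $\Gamma$ in the same layer. Require $y=0$ in layer $0$ and $y\le0$ in layer $m$. For each edge $v\to v'$ with label $\zeta$ and each edge $e:g\to g'$ between the same layers, require
$$
y(v',g')\ge y(v,g)+\phi_e(x,\zeta).
$$
Such $y$ exists exactly when the longest path in the product graph has nonpositive length. That length is $\max_{z\in W}f(x,z)$. ∎

### C. Probabilistic Guarantees

Let $D=\{\delta^1,\dots,\delta^M\}$ be an independent sample from $\mathbb P_0$. Fix a centerpoint $a$, and define the dilated sample

$$
D^\eta:=\{a\}\cup\{a+(1+\eta)(\delta^j-a):j\in[M]\}.
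$$

The following is our main result. Its proof is in Appendix D.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $M\ge2$ and $\eta,\beta\in(0,1/2]$. There is a random trellis $W$, defined jointly with $D$ using only $(\mathbb P_0,n,M,\eta,\beta)$, whose expected width is at most*

$$
\left(\frac{nm\log_2M}{\beta\eta}\right)^{C/\eta^2}\tag{4}
$$

*for an absolute constant $C$, and for which the following hold together with probability at least $1-\beta$.*

*(a) The optimal values satisfy*
$$
J(D)\le J(W)\le J(D^\eta).
$$

*(b) If $J(W)<\infty$, then $\hat x(W)$ satisfies all $M$ sampled constraints, and*
$$
V(\hat x(W))\le\frac{7n+2\ln(5/\beta)}{M}.
$$

*The trellis can be generated without generating $D$, in an expected number of steps bounded as in (4). Here real arithmetic operations, logarithms, rounding, uniform draws and quantile evaluations count as single steps.*

Choosing $M=\lceil(7n+2\ln(5/\beta))/\nu\rceil$ gives the consequence for ACCPs.

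**Corollary 1.** *In the setting of Theorem 1, let $\nu$ be admissible and choose $M$ as above. For fixed $\eta$ and $\beta$, the expected width is polynomial in $n$, $m$ and $\ln(1/\nu)$. With probability at least $1-\beta$, statement (a) holds and the RSCP solution, if it exists, is feasible for (1).*

The proof has two ingredients. The first is a trellis that behaves like a sample of size between $1/\nu$ and $1/\nu^{1+\alpha}$. Call a set *separately convex* if it meets every line parallel to a coordinate axis in an interval, possibly empty.

**Proposition 2.** *Let $\mathbb P$ be a product measure on $\mathbb R^m$. Fix $\nu\in(0,1)$ and $\alpha\in(0,1]$, and put $d=\lceil\log_2(2m/\nu)\rceil$. There is a random trellis $Z$ of width at most $3d^2(12md^2)^{1/\alpha}$ such that:*

*(a) $\Pr\{Z\not\subseteq K\}\ge1/2$ for every separately convex Borel set $K$ with $\mathbb P\{K^c\}\ge\nu$;*

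*(b) $\Pr\{Z\cap A\ne\emptyset\}\le12\,\nu^{-1-\alpha}\,\mathbb P\{A\}$ for every Borel set $A$.*

A small dilation cannot always compensate for the excess factor $\nu^{-\alpha}$ in (b). For a coordinate with a power-law tail, dilation changes tail probabilities by only a constant factor. The second ingredient shows that this failure is always attributable to a bounded number of extreme coordinates.

For $u\in(0,1)^m$, define the *level* of coordinate $i$ as

$$
\ell_i(u):=\left\lfloor\log_2\frac1{2\min(u_i,1-u_i)}\right\rfloor .
$$

Thus $\Pr\{\ell_i(U)\ge j\}=2^{-j}$ for integers $j\ge0$. Let $R_s(u)$ be the sum of the $\min(s,m)$ largest levels.

**Lemma 1.** *Let $\mathbb P_0$ be a product measure with centerpoint $0$. Let $K$ be closed and convex with $0\in K$, and put $q=\mathbb P_0\{K^c\}$. For all integers $s\ge1$ and $k\ge0$,*

$$
\Pr\left\{T(U)\notin\left(1+\tfrac1s\right)K,\ \ R_s(U)\le k\right\}
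\le4m^s\,2^{k/s}\big((m+1)q\big)^{1+1/s}.\tag{5}
$$

Proposition 2 and Lemma 1 are proved in Appendices B and C. To obtain Theorem 1, we retain the samples for which $R_s$ is close to $\log_2M$ or larger. Their expected number is polylogarithmic in $M$. We divide the rest of the space according to its $s$ most extreme coordinates, and apply Proposition 2 in each part. There, the gain in (5) outweighs the excess in Proposition 2(b).

### D. Comparison with the Literature

Table I summarizes the closest approaches to small risk levels.

**TABLE I.** Dependence on the nominal risk level $\nu$, with other parameters fixed.

| Method | Distribution | Size | Price relative to the SCP |
|---|---|---|---|
| SCP [1], [4] | Arbitrary | $1/\nu$ | None |
| Nemirovski and Shapiro [8] | Light tails | Polylogarithmic | Noise amplification that grows as $\nu\to0$ |
| Blanchet, Zhang, and Zwart [9] | Regularly varying tails | Bounded as $\nu\to0$ | Problem-specific auxiliary sets; constant-factor cost guarantee |
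| Choi et al. [10], [11] | Weibull-type tails | A smaller power of $1/\nu$ | Fixed scaling; asymptotic guarantee |
| Theorem 1 | Any product measure | Polylogarithmic | Dilation by $1+\eta$, for every $\nu$ |

The other methods use explicit lists of scenarios and permit forms of dependence that we exclude, so Theorem 1 does not contain them. To our knowledge, it is the first result that combines polylogarithmic size, arbitrarily small dilation and arbitrary marginals.

The Bernstein approximation [12] requires moment generating functions and treats joint constraints by a union bound. The box around the samples used in [13] is a trellis of width one. For a standard Gaussian, it overstates the extent of the sample along the diagonal by a factor of order $\sqrt m$.

The main idea in Proposition 2(a) is to advance through milestones of conditional probability while guessing the times at which they occur. It comes from Hoza and Zuckerman's hitting sets for branching programs [14], and is related to multilevel splitting. Lemma 1 is in the spirit of Hoffmann-Jørgensen's inequality [15], which squares a tail probability under a constant dilation, apart from a term for the largest summand. Inequalities for small dilations are classical for log-concave measures [16].

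## III. Approximation without Dilation

### A. Probabilistic Guarantees

Used alone, Proposition 2 gives a guarantee in terms of risk only. It needs only separate convexity, so it also covers constraints that are multi-affine in $\delta$. Let $J^*(\nu)$ be the minimum of $c^\top x$ over $\{x\in\mathcal X:V(x)\le\nu\}$.

**Theorem 2.** *Let Assumption 1 hold, and let every $K_x$ be separately convex. Fix $\nu,\beta\in(0,1)$ and $\alpha\in(0,1]$. Let $W$ be the union of $N=\lceil12n+4\ln(2/\beta)\rceil$ independent copies of the trellis of Proposition 2 for $\mathbb P_0$. With probability at least $1-\beta$,*

$$
J^*(\nu)\le J(W)\le J^*\!\left(\frac{\beta\nu^{1+\alpha}}{24N}\right),
$$

*and $V(\hat x(W))\le\nu$ if $J(W)<\infty$.*

For the relative entropy ball $\mathcal P=\{\mathbb P:\mathrm{KL}(\mathbb P\|\mathbb P_0)\le r\}$ with $r>0$, the constraint in (1) is equivalent to $V(x)\le\nu_\epsilon^r$ [5], [6]. Here $\nu_\epsilon^r$ is the solution in $(0,\epsilon)$ of

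$$
\epsilon\ln\frac\epsilon\nu+(1-\epsilon)\ln\frac{1-\epsilon}{1-\nu}=r.\tag{6}
$$

Since $\nu_\epsilon^r$ is exponentially small in $r/\epsilon$, a small loss in its exponent is a small relative loss in $\epsilon$. Write $J_\epsilon^r$ for the value of (1).

**Corollary 2.** *In Theorem 2, let $\mathcal P$ be the relative entropy ball, let $\epsilon\in(0,1)$, and take $\nu=\nu_\epsilon^r$. Suppose that*

$$
\frac{\alpha r}{\epsilon}\ge\ln\frac{180N}{\beta\epsilon}.\tag{7}
$$

*With probability at least $1-\beta$, the RSCP solution, if it exists, is feasible for (1), and*

$$
J_\epsilon^r\le J(W)\le J_{\epsilon/(1+2\alpha)}^r .
$$

*For fixed $\alpha$ and $\beta$, the width of $W$ is polynomial in $n$, $m$ and $r/\epsilon$.*

Both results are proved in Appendix E. Condition (7) holds for all sufficiently small $\epsilon$. For constraints of longest-path type, a single convex program of polynomial size then solves the nonconvex problem (1) up to a factor $1+2\alpha$ in risk.

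### B. Width Requirements

The exponent $1/\alpha$ in Proposition 2 cannot be improved for trellises that read the coordinates in a prescribed order, as ours do.

**Proposition 3.** *Let $\mathbb P$ be uniform on $\{0,1\}^m$, and let $\nu=2^{-k}$ for an integer $k\ge1$ with $m\ge16k^2$. Suppose that a random trellis of width at most $S$ satisfies (a) and (b) of Proposition 2 for some $\alpha\in(0,1]$. Then, with $b=\lceil\log_2(8kS)\rceil$,*

$$
\left(\frac m{16k^2}\right)^{\lfloor k/b\rfloor}\le384\cdot2^{\alpha k}.\tag{8}
$$

*If $\alpha$ is fixed, $m\to\infty$, $k/\ln m\to\infty$ and $\ln k/\ln m\to0$, the smallest possible width is therefore $m^{1/\alpha+o(1)}$.*

The proof is in Appendix F.

## IV. Conclusion

For product central distributions and constraints convex in the uncertainty, the sample of an SCP can be replaced by a trellis of polylogarithmic size, at the price of an arbitrarily small fixed dilation. Three questions remain open. The first is whether the exponent $C/\eta^2$ in (4) can be reduced, since Proposition 3 does not cover approximations with dilation. The second is whether polytopes more general than trellis hulls can be substantially smaller. The third is which dependent distributions, beyond affine images of product measures, admit a similar compression.

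## Appendix

### A. A Scenario Bound

We use a standard bound in a form that needs no feasibility or nondegeneracy assumption. The block argument is from [19].

**Lemma 2.** *Let $\mathcal X'\subseteq\mathbb R^n$ be compact and convex, and let $F_1,\dots,F_N$ be independent, identically distributed closed convex sets. Let $\hat x$ minimize $(c^\top x,x_1,\dots,x_n)$ lexicographically over $\mathcal X'\cap\bigcap_jF_j$. Put $v(x)=\Pr\{x\notin F_1\}$. For $t>0$,*

$$
\Pr\{\hat x\text{ exists and }v(\hat x)\ge t\}\le e^{3n-tN/2}.
$$

*Proof.* We may assume $t\le1$ and $N\ge2n$. The points of $\mathcal X'$ preceding $\hat x$ form a convex set disjoint from $\bigcap_jF_j$. By Helly's theorem, at most $n$ of the $F_j$ already exclude all these points.

Fix $2n$ disjoint blocks of $\lfloor N/(2n)\rfloor$ indices. Some $n$ blocks can then be deleted without changing $\hat x$. For a fixed choice of $n$ blocks, the solution computed without them is independent of them. The probability that it has $v\ge t$ and satisfies all their constraints is at most $e^{-t(N/2-n)}$. Summing over at most $4^n$ choices proves the claim. ∎

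### B. Proof of Proposition 2

Let $T_i$ denote the quantile functions of $\mathbb P$. Put $L=md$, $Q=12md^2$, and

$$
B=\left\lceil\frac{\alpha\ln(2/\nu)}{\ln Q}\right\rceil,\qquad
\gamma=(2/\nu)^{1/B},\qquad
w=\lceil2\gamma\ln(2B)\rceil .
$$

Then $1\le B\le d$, $\gamma\le Q^{1/\alpha}$, $Q^{B-1}\le(2/\nu)^\alpha$, and $w\le3\gamma\ln(2B)$.

*Construction.* Draw $Y$ uniformly from $(0,1)^m$. Read a word $\omega\in\{0,1\}^L$ as $m$ consecutive $d$-bit integers $\omega_1,\dots,\omega_m$, and associate with it the point
$$
z(\omega)_i=T_i\big(2^{-d}(\omega_i+Y_i)\big).
$$
Independently draw uniform words $\omega^{b,l}$ for $b\in[B]$ and $l\in[w]$. A *splice* is specified by cut times $0=t_0\le t_1\le\dots\le t_B=L$ and indices $l_1,\dots,l_B$. It copies the bits in positions $(t_{b-1},t_b]$ from $\omega^{b,l_b}$.

The splices are exactly the words read along the following graph. There is one node at depth $0$, joined to all nodes at depth $1$. The nodes at each depth $t\in[L]$ are the pairs $(b,l)$. An arc joins $(b,l)$ to $(b',l')$ at the next depth if the pairs are equal or $b'>b$. Entering $(b,l)$ at depth $t$ reads bit $t$ of $\omega^{b,l}$.

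Keep the depths $0,d,\dots,md$ as layers. Between two nodes in layers $i-1$ and $i$, every readable $d$-bit string gives a value of $z_i$. Retain only the smallest and largest such values as edges. Since $T_i$ is monotone, they are found by shortest and longest path computations. This defines $Z$, whose width is at most $Bw\le3d^2Q^{1/\alpha}$.

Every point of $Z$ comes from a splice. Conversely, the point of every splice lies in an axis-parallel box whose corners are in $Z$. Hence a separately convex set containing $Z$ contains the points of all splices.

*Proof of (b).* For fixed cut times and indices, the splice is a uniform word, so its point has law $\mathbb P$. Using $\ln(2B)\le\min(B,2^{B-1})$, the number of choices is at most

$$
w^B(L+1)^{B-1}\le\frac6\nu\big(6B(L+1)\big)^{B-1}\le\frac6\nu Q^{B-1}\le12\nu^{-1-\alpha}.
$$

A union bound gives (b).

*Proof of (a).* Fix $Y$, and let $A=\{\omega:z(\omega)\notin K\}$. With the other coordinates fixed, the values of $u_i$ for which $T(u)\in K$ form an interval. Replacing a uniform $u_i$ by a uniform point of the shifted grid changes the probability of that interval by at most $2^{-d}$. Doing so one coordinate at a time shows that $A$ has density at least $\nu-m2^{-d}\ge\nu/2$.

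For a prefix $\pi$, let $h(\pi)$ be the probability that a uniform completion lies in $A$. Appending a bit at most doubles $h$. Set $h_b=\gamma^{b-B}$, so that $h(\emptyset)\ge h_0$.

Suppose $h(\pi)\ge h_{b-1}$. Append fair bits until either $h\ge h_b$, which we call success, or the word is complete. If success is not immediate, the final value of $h$ is below $2h_b$ on success and is zero on failure. Since $h$ is a martingale, success has probability at least $h_{b-1}/(2h_b)=1/(2\gamma)$.

At stage $b$, the words $\omega^{b,1},\dots,\omega^{b,w}$ supply $w$ independent attempts to extend the prefix obtained from the earlier stages. All attempts fail with probability at most $e^{-w/(2\gamma)}\le1/(2B)$. Thus all $B$ stages succeed with probability at least $1/2$. In that case $h=1$, and continuing with the last word gives a splice in $A$. Therefore $Z\not\subseteq K$. ∎

### C. Proof of Lemma 1

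Write $\delta=T(U)$. For $I\subseteq[m]$, let $\delta^{-I}$ be $\delta$ with its coordinates in $I$ set to zero.

*Step 1: a violation of the dilated set survives $s+1$ disjoint deletions.* Suppose $\delta\notin(1+1/s)K$. Since $0\in K$, there is a vector $t$ with $t^\top z\le1$ on $K$ and $\sigma:=t^\top\delta>1+1/s$.

For $b\in[s]$, let $i_b$ be the first index $i$ at which $\sum_{j\le i}t_j\delta_j>b\sigma/(s+1)$. Set $i_0=0$ and $i_{s+1}=m+1$, and define

$$
H=\{i_1,\dots,i_s\},\qquad I_b=\{i:i_b<i<i_{b+1}\},\quad b=0,\dots,s.
$$

These sets partition $[m]$, and some $I_b$ may be empty. By the choice of the indices, $\sum_{i\in I_b}t_i\delta_i\le\sigma/(s+1)$. Hence $t^\top\delta^{-I_b}\ge s\sigma/(s+1)>1$, so all the events

$$
E_b:=\{\delta^{-I_b}\notin K\},\qquad b=0,\dots,s,
$$

occur. There are at most $m^s$ possible tuples $(i_1,\dots,i_s)$. For the next steps, fix one tuple deterministically, and let $\varphi(u)=\Pr\{\delta\notin K\mid U_H=u\}$. Note that $\mathbb E\,\varphi(U_H)=q$.

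*Step 2: the deletions improve the exponent.* Condition on the coordinates of $U$ outside $I_b$, and suppose that $E_b$ occurs. Choose $t'$ with $t'^\top\delta^{-I_b}>\sup_{z\in K}t'^\top z$. Then $\delta\notin K$ whenever $\sum_{i\in I_b}t'_i\delta_i\ge0$. By independence and the centerpoint property, this has conditional probability at least $1/(m+1)$. It follows that
$$
\Pr\{E_b\mid U_H=u\}\le(m+1)\varphi(u).
$$

Given $U_H$, the blocks $U_{I_0},\dots,U_{I_s}$ are independent, and $E_b$ does not depend on block $b$. For such events, the Loomis–Whitney inequality on product probability spaces [17] states that $\Pr\{\bigcap_bE_b\}\le\prod_b\Pr\{E_b\}^{1/s}$. Thus

$$
\Pr\Big\{\bigcap_bE_b\ \Big|\ U_H=u\Big\}\le\big((m+1)\varphi(u)\big)^{1+1/s}.\tag{9}
$$

*Step 3: $\varphi$ is small unless $u$ is extreme.* Fix $u$, together with values of the remaining coordinates for which $\delta\notin K$. Separate $\delta$ from $K$ by a linear functional. Because each $T_i$ is nondecreasing, the point remains outside $K$ if each $u_i$, $i\in H$, is moved in the direction of the sign of its coefficient. The values of $U_H$ reached in this way have measure at least $\prod_{i\in H}\min(u_i,1-u_i)$. Integrating over the remaining coordinates gives

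$$
q\ge\varphi(u)\prod_{i\in H}\min(u_i,1-u_i)\ge\varphi(u)\,2^{-2s-\sum_{i\in H}\ell_i}.\tag{10}
$$

*Step 4: conclusion.* If $R_s(U)\le k$, then $\sum_{i\in H}\ell_i\le k$. The latter event depends only on $U_H$, and on it (10) gives $\varphi\le2^{k+2s}q$. By (9),

$$
\Pr\Big\{\bigcap_bE_b,\ R_s(U)\le k\Big\}
\le(m+1)^{1+1/s}\,(2^{k+2s}q)^{1/s}\,\mathbb E\,\varphi(U_H).
$$

Summing over the tuples proves (5). ∎

### D. Proof of Theorem 1

The construction commutes with translations, so assume $a=0$. Set

$$
s=\lceil1/\eta\rceil,\qquad \xi=\beta/5,\qquad G=\big(m(\lceil\log_2M\rceil+1)\big)^s,
$$

$$
N=\lceil12n+4\ln(G/\xi)\rceil,\qquad
\Lambda=\left(\frac{48G^5N^3}{\xi^3}\right)^{2s},\qquad
k_0=\max\{0,\lfloor\log_2(M/\Lambda)\rfloor\}.
$$

Since $s\ge2$, both $m^s$ and $(m+1)^2$ are at most $G$.

*Construction.* Write $\delta^j=T(U^j)$ with independent uniform $U^j$. Call $u$ *exceptional* if $R_s(u)\ge k_0$, and *regular* otherwise.

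A *type* $\tau=(I,\lambda)$ consists of a set $I\subseteq[m]$ of size $\min(s,m)$ and nonnegative integers $(\lambda_i)_{i\in I}$ with $|\lambda|:=\sum_i\lambda_i<k_0$. Its cell is

$$
C_\tau=\Big\{u:\ \ell_i(u)=\lambda_i\text{ for }i\in I,\quad \ell_i(u)\le\min_{j\in I}\lambda_j\text{ for }i\notin I\Big\}.
$$

There are at most $G$ types. Their cells, which may overlap, cover the regular region. On $C_\tau$ we have $R_s=|\lambda|$, and $p_\tau:=\Pr\{U\in C_\tau\}$ lies in $(0,2^{-|\lambda|}]$. Each cell is a product set, so the law $\mathbb P_\tau$ of $T(U)$ given $U\in C_\tau$ is a product measure.

Put $\nu_\tau=\xi/(GMp_\tau)$. For each type with $\nu_\tau<1$, draw $N$ trellises from Proposition 2 with parameters $\mathbb P_\tau$, $\nu_\tau$ and $\alpha=1/(2s)$. Take them all independent of one another and of the $U^j$. Let $W$ be the union of these trellises and the exceptional samples.

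*Size.* If $u$ is exceptional, there are a set $I$ of size $\min(s,m)$ and integers $0\le\lambda_i\le\ell_i(u)$, $i\in I$, that sum to $k_0$. There are at most $G$ such choices, and each is satisfied with probability $2^{-k_0}$. The expected number of exceptional samples is therefore at most $MG2^{-k_0}\le2G\Lambda$.

There are at most $NG$ other trellises. Each has width at most $3d^2(12md^2)^{2s}$, with $d\le\lceil\log_2(2mGM/\xi)\rceil$. Together these estimates give (4).

The regular samples need not be generated. The gaps between exceptional indices are geometric with parameter $\Pr\{R_s(U)\ge k_0\}$. This probability is computed by a backward recursion over the coordinates, whose state records the $s$ largest levels so far, truncated at $k_0$. There are at most $(k_0+1)^s\le G$ states. The same recursion gives the conditional probabilities needed to draw an exceptional sample one coordinate at a time. Finally, the quantile functions of $\mathbb P_\tau$ are the $T_i$ composed with explicit piecewise affine maps. This proves the claim about generation.

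We now exclude five events, each of probability at most $\xi$. Write $\hat x=\hat x(W)$, with all events involving $\hat x$ restricted to the case in which it exists. Split $V=V_{\rm reg}+V_{\rm exc}$ according to whether $U$ is regular or exceptional.

*Step 1: regular risk.* Fix a type with $\nu_\tau<1$. Condition on everything except its $N$ trellises, and absorb the other constraints into $\mathcal X'$. Apply Lemma 2 with $t=1/2$. Except with probability $e^{3n-N/4}\le\xi/G$, a fresh trellis of this type leaves $K_{\hat x}$ with probability less than $1/2$. Proposition 2(a) then gives $\mathbb P_\tau\{K_{\hat x}^c\}\le\nu_\tau$. This inequality is automatic if $\nu_\tau\ge1$. Thus, except with probability $\xi$,

$$
V_{\rm reg}(\hat x)\le\sum_\tau p_\tau\nu_\tau\le\xi/M.\tag{11}
$$

*Step 2: exceptional risk.* Condition on the trellises of all types. Apply Lemma 2 to the $M$ samples, letting a regular sample impose no constraint. Except with probability $\xi$,
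$$
V_{\rm exc}(\hat x)\le\frac{6n+2\ln(1/\xi)}{M}.
$$
Together with (11), this proves the risk bound in (b).

*Step 3: the omitted samples.* Let $\hat x^{-j}$ be the solution obtained when sample $j$ is deleted. It is independent of $U^j$, and equals $\hat x$ whenever $U^j$ is regular. Hence the probability that (11) holds, $U^j$ is regular and $\delta^j\notin K_{\hat x}$ is at most

$$
\mathbb E\Big[V_{\rm reg}(\hat x^{-j})\,\mathbf 1\{V_{\rm reg}(\hat x^{-j})\le\xi/M\}\Big]\le\xi/M.
$$

Sum over $j$, and recall that the exceptional samples belong to $W$. Outside one more event of probability $\xi$, we obtain $D\subseteq K_{\hat x}$. This completes (b). It also gives $J(D)\le J(W)$, which is trivial if $J(W)=\infty$.

*Step 4: the dilated program.* For the remaining inequality, we only need to consider $J(D^\eta)<\infty$. Let $\tilde x=\hat x(D^\eta)$ and $K=(1+\eta)^{-1}K_{\tilde x}$. The set $K$ is closed and convex, and contains $0$ and $D$. In particular,

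$$
D\subseteq(1+1/s)K\subseteq K_{\tilde x}.
$$

Apply Lemma 2 to the dilated samples, absorbing the constraint at $0$ into $\mathcal X'$. Except with probability $e^{3n-N/2}\le\xi$, we have $q:=\mathbb P_0\{K^c\}\le N/M$.

*Step 5: the cost of the trellises.* Condition on a sample for which $q\le N/M$. The set $K$ is then fixed, and the trellises keep their original distribution. Let $Z$ be a trellis of type $\tau=(I,\lambda)$, and put $y=M2^{-|\lambda|}$. A type exists only if $k_0\ge1$, so $y\ge M2^{-k_0}\ge\Lambda$.

Lemma 1 gives

$$
p_\tau\,\mathbb P_\tau\{K_{\tilde x}^c\}
\le4m^s2^{|\lambda|/s}\left(\frac{(m+1)N}{M}\right)^{1+1/s}
\le\frac{4G^2N^2}{M}\,y^{-1/s}.
$$

Since $Mp_\tau\le y$, we also have

$$
\frac{12\,\nu_\tau^{-1-1/(2s)}}{p_\tau}\le12\left(\frac G\xi\right)^2M\,y^{1/(2s)}.
$$

Multiplying these bounds and using Proposition 2(b), we obtain

$$
\Pr\{Z\not\subseteq K_{\tilde x}\}\le\frac{48G^4N^2}{\xi^2}\,\Lambda^{-1/(2s)}=\frac\xi{NG}.
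$$

A union bound over at most $NG$ trellises shows that $W\subseteq K_{\tilde x}$, except with probability $\xi$. Then $J(W)\le c^\top\tilde x=J(D^\eta)$.

The five excluded events have total probability at most $\beta$. ∎

### E. Proofs of Theorem 2 and Corollary 2

Apply Lemma 2 with $t=1/2$, followed by Proposition 2(a). Except with probability $e^{3n-N/4}\le\beta/2$, the solution either does not exist or has nominal risk at most $\nu$. In both cases $J(W)\ge J^*(\nu)$.

Put $\nu'=\beta\nu^{1+\alpha}/(24N)$, and suppose $J^*(\nu')<\infty$. By Fatou's lemma, $V$ is lower semicontinuous, so this value is attained at some $x^*$. Proposition 2(b) gives
$$
\Pr\{W\not\subseteq K_{x^*}\}\le12N\nu^{-1-\alpha}\nu'=\beta/2.
$$
This proves Theorem 2.

For the corollary, the second term in (6) lies in $[-\epsilon,0]$. Therefore

$$
\epsilon e^{-1-r/\epsilon}\le\nu_\epsilon^r\le\epsilon e^{-r/\epsilon}.
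$$

Combining these bounds with (7) and $24e^2<180$ gives

$$
\nu_{\epsilon/(1+2\alpha)}^r\le\epsilon e^{-(1+2\alpha)r/\epsilon}
\le\frac\beta{24N}\Big(\frac\epsilon e\Big)^2e^{-(1+\alpha)r/\epsilon}\le\nu'.
$$

The bounds on the value follow from Theorem 2. Condition (7) also gives $\ln(1/\nu_\epsilon^r)\le1+2r/\epsilon$, which proves the claim about the width. ∎

### F. Proof of Proposition 3

Put $B=\lfloor k/b\rfloor$. We may assume $B\ge1$. Divide an initial segment of the coordinates into $g=\lfloor(m-k)/b\rfloor$ consecutive groups of length $b$. Since $b\le k$, we have $g\ge m/(2k)\ge8k$.

A *target* is a subcube obtained by prescribing the values of $B$ groups and of the last $k-Bb$ coordinates. There are $\binom gB2^k$ targets. Each has probability $\nu$ and is cut off from the rest of the cube by a halfspace.

By property (b), $Z$ almost surely lies in the cube, and $\mathbb E|Z|\le12\cdot2^{(1+\alpha)k}$. By property (a), it meets at least half of the targets in expectation. Markov's inequality then gives a realization that meets at least a quarter of the targets and satisfies

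$$
|Z|\le48\cdot2^{(1+\alpha)k}\le2^{8k}.
$$

For each node, count the distinct label sequences leading from it to the last layer. Call a $b$-bit string *common* for a group if, at some node in the layer where the group starts, it begins more than half of these sequences. Each group has at most $S$ common strings.

Along a complete path, the count starts at no more than $|Z|$, never increases, and ends at $1$. It is at least halved across every group whose string is not common. Hence each point of $Z$ has at most $8k$ such groups.

At most a fraction $BS2^{-b}\le1/8$ of the targets prescribe a common string. So at least an eighth of all targets are met by $Z$ and prescribe no common string. A single point of $Z$ lies in at most $\binom{8k}B$ of these. Consequently,

$$
48\cdot2^{(1+\alpha)k}\ge|Z|\ge\frac{2^k}8\,\frac{\binom gB}{\binom{8k}B}\ge\frac{2^k}8\left(\frac m{16k^2}\right)^B,
$$

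which is (8).

In the stated regime, (8) gives $k/b\le(\alpha+o(1))k/\log_2m$. Thus $S\ge2^b/(16k)\ge m^{1/\alpha-o(1)}$. Proposition 2 supplies the matching upper bound, because $d=m^{o(1)}$. ∎
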